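# Strategy Complexity of Long-Run Averages in Countable MDPs with Bounded Rewards: Slower Averaging Removes the Reward Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countable Markov decision processes (MDPs) with bounded rewards, and objectives given by the $\liminf$ of a running average. For the ordinary mean payoff, Mayr and Munday proved that a step counter together with a reward counter suffices, and that a step counter with finite memory does not. We show that the reward counter can be dropped if the resulting strategy is judged by a slightly slower average, and we determine exactly how much slower it must be. In particular, deterministic Markov strategies attain the mean payoff value, up to any $\varepsilon$, under logarithmic averaging. Moreover, there is a Borel, shift-invariant long-run average for which deterministic Markov strategies are $\varepsilon$-optimal in every such MDP. It equals the mean payoff whenever the latter converges. The main tool is a concentration version of the Derman–Strauch theorem, with constants independent of the MDP.

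## 1 Introduction

**Background.** A strategy in an MDP is *Markov* if it uses only the current state and a step counter. By the theorem of Derman and Strauch [5], every strategy can be replaced by a randomized Markov strategy that induces the same distribution of states and actions at each single step. Thus Markov strategies suffice for every criterion built from the expected rewards of single steps.

Pathwise criteria also depend on correlations between steps. Mayr and Munday [13] studied the probability that the $\liminf$ of the mean payoff is non-negative. They showed that in countable MDPs a step counter plus any finite memory can be worthless, even for rewards in $\{-1,0,1\}$. A step counter plus a counter for the total reward always suffices.

This raises a more basic question. Is memory inherent in controlling long-run averages pathwise, or is it caused by the particular way in which the mean payoff averages? For bounded rewards we show that the latter is the case.

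**Weighted averages and liminf objectives.** A *gain* is a sequence $\gamma_n\in(0,1]$ with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. For rewards $r_0,r_1,\dots$ it defines
$$A^\gamma_0=0,\qquad A^\gamma_{n+1}=A^\gamma_n+\gamma_n(r_n-A^\gamma_n),\qquad \mathit{MP}^\gamma=\liminf_n A^\gamma_n .$$

1. The gain $1/(n+1)$ gives the ordinary mean payoff $\mathit{MP}$.
2. The gain $1/((n+1)h_{n+1})$, where $h_n=\sum_{t=1}^n1/t$, gives the *logarithmic average* $h_n^{-1}\sum_{t<n}r_t/(t+1)$.
3. For $\beta>-1$, the gain $\gamma^\beta_n=\min\{1,(\log(n+3))^\beta/(n+1)\}$ gives a payoff that we write $\mathit{MP}^\beta$. It is non-increasing in $\beta$, and $\mathit{MP}^0=\mathit{MP}$.

We also use the left limits $\mathit{MP}^{\beta-}=\lim_{\alpha\uparrow\beta}\mathit{MP}^\alpha$. The payoff $\mathit{MP}^{0-}$ is Borel and shift invariant. It lies between the $\liminf$ and the $\limsup$ of the ordinary averages (Lemma 1).

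**Our contribution.** All results concern countable MDPs with bounded rewards, with no restriction on branching. Say that $\gamma'$ is *slower* than $\gamma$ if $\gamma'_n/\gamma_n$ is eventually non-increasing and at most $1$. We ask when Markov strategies, judged by a slower gain $\gamma'$, do as well (up to any $\varepsilon$) as arbitrary strategies judged by $\gamma$. For threshold objectives, this holds in all MDPs if and only if
$$\frac{\gamma'_n}{\gamma_n}\cdot\log\sum_{t<n}\gamma'_t\;\longrightarrow\;0 \tag{$*$}$$
(Theorem 10). For the mean payoff, the critical slowdown is a factor $\log\log n$.

Two further results use the same payoff on both sides.

- Deterministic Markov strategies are $\varepsilon$-optimal for $\mathit{MP}^{0-}$ in every MDP (Theorem 12). This covers thresholds, the expected payoff, and continuous non-decreasing utilities of finitely many reward dimensions. For thresholds, optimal strategies can be chosen deterministic Markov whenever they exist.
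- For a fixed MDP and such an objective, deterministic Markov strategies are $\varepsilon$-optimal for $\mathit{MP}^\beta$ for all but countably many $\beta$ (Corollary 13). More memory can help only where the value jumps as a function of $\beta$.

| Arbitrary strategies judged by | Markov strategies judged by | Do Markov strategies always keep up? |
|---|---|---|
| $\mathit{MP}$ | $\mathit{MP}$ | No [13] |
| $\mathit{MP}$ | logarithmic average | Yes (Thm. 10) |
| $\mathit{MP}$ | gain $1/((n+1)\ell_n)$ | Iff $\ell_n/\log\log n\to\infty$ (Thm. 10) |
| gain $\ell_n/(n+1)$ | $\mathit{MP}$ | Iff $\ell_n/\log\log n\to\infty$ (Thm. 10) |
| $\mathit{MP}^{0-}$ | $\mathit{MP}^{0-}$ | Yes (Thm. 12) |
| $\mathit{MP}^\beta$ | $\mathit{MP}^\beta$ | In each MDP, for all but countably many $\beta$ (Cor. 13) |

*Table 1: Threshold objectives with bounded rewards, up to an arbitrary $\varepsilon>0$. Here $\ell_n\ge1$ is non-decreasing and such that the displayed sequence is a gain.*

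The upper bounds rest on a finite-horizon result (Theorem 8). Suppose that rewards lie in $[-1,1]$ and that some strategy keeps the total reward in $[-B,B]$ for $T\ge2B$ steps. Then a mixture of deterministic Markov strategies has *exactly* the same single-step distributions and keeps the expected maximal deviation within $O(\sqrt{BT}\log^2(T/B))$, with exponential tails. The order $\sqrt{BT}$ cannot be improved. The Derman–Strauch strategy itself can deviate by $T$ for $T$ of order $B^2$.

**Related work.** The closest work is [13]. From it we take the idea of a gadget in which the controller must answer a forgotten random choice, and the approximation of a $\liminf$ condition by a safety condition. Its upper bound stores the running average in the state. We instead let the strategy *announce* an average as part of its action, and show that a Markov strategy can keep its announcements correct in the long run.

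For finitely many states and arbitrary action sets, good Markov strategies for pathwise average rewards go back to Demko and Hill [4] and Bierth [2]. For countably many states, Hill and Pestien [8] obtained good Markov strategies for a class of payoffs that includes the $\liminf$ of the single rewards; see also [14]. Markov strategies fail for Büchi objectives [9], and for non-linear objectives of a single finite run [15].

Random walks on cycles, as in Example 6, are the standard example in the theory of lifted Markov chains [3, 1]. Balancing a drift against a loss of $L^2$ norm is familiar from additive functionals of Markov chains [11]. The dyadic step in Lemma 7 is the usual device for triangular truncation [12]. For independent signs, conditions like $(*)$ are classical in summability theory [7]. The gluing in Theorem 12 is in the spirit of [16, 10].

## 2 Preliminaries

**Markov decision processes.** An MDP $\mathcal M$ has a countable set $S$ of states, a countable non-empty set of actions at each state, and a distribution $p(s,a)$ on $S$ for each state $s$ and action $a$. A *transition* $e=(s,a,s')$ has a reward $r(e)\in[-1,1]^d$, where $d$ is finite. Inequalities and $\liminf$ of vectors are taken coordinatewise, and $|\cdot|$ is the maximum norm. This model and the one with controlled and random states in [13, 10] encode each other.

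**Strategies and laws.** A *run* is a sequence of transitions $e_t=(s_t,a_t,s_{t+1})$, and we write $r_t=r(e_t)$. A *strategy* maps each partial run to a distribution over the available actions. We fix an initial state, or an initial distribution, and write $\mathbb P_\sigma$ for the measure on runs induced by $\sigma$.

A *law on* $[m,n)$ is a distribution $R$ of $(e_m,\dots,e_{n-1})$ induced by some strategy from some distribution of $s_m$. Equivalently, $R(\rho\,a\,s')=R(\rho\,a)\,p(s,a)(s')$ for all partial runs $\rho$ ending in $s$. These constraints are linear, and they are preserved when $R$ is reweighted by a function of $s_m$. The restriction of a law to a subinterval is a law. The *marginals* of a law are the distributions of the single transitions $e_t$.

**Strategy classes.** A *deterministic Markov* strategy picks an action for each pair $(s,t)$. A *mixed Markov* strategy draws a deterministic Markov strategy at random before play starts, independently of the initial state. This includes randomized Markov strategies, by drawing independent actions for all pairs $(s,t)$; cf. [6]. We use three standard facts.

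- **(M1)** For every law $R$, the randomized Markov strategy that plays $a$ at $(s,t)$ with probability $R(a_t=a\mid s_t=s)$ has the same marginals as $R$, when started from the same distribution ([5], [17, Theorem 5.5.1]). We call it the *Derman–Strauch strategy* of $R$.
- **(M2)** Mixed Markov strategies on consecutive intervals, drawn independently, form a mixed Markov strategy. Given the state at a junction, past and future are independent.
- **(M3)** For a bounded measurable payoff and a mixed Markov strategy, some deterministic Markov strategy has at least the same expected payoff, by Fubini's theorem.

**Objectives.** Write $A^\gamma_n(x)$ for the running average of a bounded sequence $x$. With $\Pi_{m,n}=\prod_{m\le j<n}(1-\gamma_j)$ we have
$$A^\gamma_n(x)=\Pi_{m,n}A^\gamma_m(x)+\sum_{t=m}^{n-1}\gamma_t\Pi_{t+1,n}\,x_t . \tag{1}$$
This is a convex combination, and $\Pi_{m,n}\to0$ as $n\to\infty$. Hence averaging neither lowers the $\liminf$ nor raises the $\limsup$.

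The *$\gamma$-mass* of a set of steps is the sum of their $\gamma_t$. Cut $\mathbb N$ greedily into intervals $E_1,E_2,\dots$ of $\gamma$-mass in $[1,2]$, called *$\gamma$-epochs*, and put
$$\operatorname{osc}^\gamma_k(x)=\max_n\Big|\sum_{t\in E_k,\ t\le n}\gamma_tx_t\Big| .$$

**Lemma 1** (proof in Appendix A). *Let $\gamma,\gamma'$ be gains, $q_n=\gamma'_n/\gamma_n$, and let $r$ be a sequence in $[-1,1]^d$.*

1. *For bounded $x$, $\limsup_n|A^\gamma_n(x)|\le6\limsup_k\operatorname{osc}^\gamma_k(x)$.*
2. *If $q$ is non-increasing on $[m,n)$, then $\big|\sum_{t=m}^{n-1}\gamma'_t(r_t-A^\gamma_t(r))\big|\le2q_m$.*
3. *If $\gamma'$ is slower than $\gamma$ and $q_n\to0$, then $\mathit{MP}^\gamma\le\mathit{MP}^{\gamma'}\le\limsup_nA^\gamma_n(r)$.*
4. *If $\gamma_{n+1}/\gamma_n\to1$, then deleting a finite prefix of $r$ does not change $\mathit{MP}^\gamma$.*

A *monotone utility* is a function on $[-1,1]^d$ of the form
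$$u(x)=\sup\{u_i\mid x\ge\lambda_i\},$$
with countably many $u_i\in[0,1]$ and $\lambda_i\in\mathbb R^d$, where $\sup\emptyset=0$. Indicators of thresholds $x\ge\lambda$ are examples. So is every continuous non-decreasing function with values in $[0,1]$ (take all rational $\lambda_i$). Up to scaling, this includes the payoff itself when $d=1$.

**Optimal and $\varepsilon$-optimal strategies.** The *value* of a bounded payoff is the supremum of its expectation over all strategies. Events are identified with their indicators. A strategy is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of the value, and *optimal* if it attains it. An event is *tail* if adding or deleting finite prefixes does not affect it.

Let $S(\mathcal M)$ be $\mathcal M$ with the step counter added to the state. Memoryless deterministic (MD) strategies in $S(\mathcal M)$ are deterministic Markov strategies in $\mathcal M$.

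**Theorem 2** ([10, Theorem 7]). *Suppose that a tail event in a countable MDP has $\varepsilon$-optimal MD strategies from each state, for each $\varepsilon>0$. Then for each $\varepsilon>0$ one MD strategy is $\varepsilon$-optimal from all states. Moreover, one MD strategy is optimal from all states that have an optimal strategy.*

## 3 When is slower averaging not enough?

Let $\gamma'$ be slower than $\gamma$. Put $q_n=\gamma'_n/\gamma_n$ and $\tau_n=\sum_{t<n}\gamma'_t$. In this section $(*)$ fails, so there is $c_0>0$ with $q_n\log\tau_n>c_0$ for infinitely many $n$. We build an MDP in which the controller can cancel random rewards if it remembers them, but cannot afford to compensate for them blindly.

**Time scales.** Choose $\eta\in(0,10^{-3})$ such that $L=\log(1/\eta)$ satisfies
$$80000\,\eta(L+1)\le c_0/2 . \tag{2}$$
Choose $t_0\ge1$ such that, from $t_0$ on, $\gamma_t\le\eta^2$ and $q_t$ is non-increasing and at most $1$. Cut the steps from $t_0$ on into consecutive pieces:

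- a *segment* has $\gamma$-mass in $[\eta,\eta+\eta^2]$;
- a *round* consists of two segments;
- a *window* consists of rounds and has $\gamma'$-mass in $[L,L+1]$;
- *phase* $k\ge0$ consists of $2^k$ windows.

Apply (1) for $\gamma'$ to a window $[m,n)$. Let $w_i$ and $w'_i$ be the total weights of the first and second segment of round $i$. Both are at most $2\eta$, and $\Pi_{m,n}\le e^{-L}=\eta$.

As $q$ is non-increasing, the second segment has at most $1+\eta$ times the $\gamma'$-mass of the first. Within a round, the ratio of any two factors $\Pi_{t+1,n}$ is at least $1-4\eta$. Hence $w'_i\le2w_i$, and in each window
$$\sum_iw_i\ge\frac{1-\eta}{3}\ge\frac14,\qquad\sum_iw'_i\le1 . \tag{3}$$

**The MDP.** The first $t_0$ steps are forced and have reward $1$. At the start of round $i$, a fair coin $\xi_i\in\{-1,1\}$ is tossed, and each step of the first segment has reward $\xi_i$. The controller then picks $\zeta_i\in\{-1,1\}$, and each step of the second segment has reward $\zeta_i$.

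In phase $k$ there is a budget. The choice $\zeta_i=1$ is available only if it keeps the running sum of $w'_j\zeta_j$ over this phase at most $\eta2^k$.

The state records the time and all choices $\zeta_j$ made so far. It records $\xi_i$ only inside the first segment of round $i$, so no coin is visible when $\zeta_i$ is chosen.

**Lemma 3.** *Some strategy achieves $\mathit{MP}^\gamma\ge-30\eta$ almost surely.*

*Proof.* Play $\zeta_i=-\xi_i$ whenever this is available. By Kolmogorov's maximal inequality, the budget interferes in phase $k$ with probability at most
$$\frac{\sum_i (w'_i)^2}{\eta^24^k}\le\frac{2\eta\,2^k}{\eta^24^k}.$$
These bounds are summable, so almost surely $\zeta_i=-\xi_i$ from some round on.

From then on, $|\sum\gamma_tr_t|$ is at most $\eta^2$ over a whole round and at most $2\eta$ over any subinterval of a round. A $\gamma$-epoch contains at most $1/\eta$ whole rounds and two partial ones. So eventually $\operatorname{osc}^\gamma_k(r)\le5\eta$, and Lemma 1(1) applies. ∎

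**Lemma 4.** *Under every mixed Markov strategy, $\mathit{MP}^{\gamma'}\le-47\eta$ almost surely.*

*Proof.* It suffices to treat a deterministic Markov strategy. Its choices $\zeta_i$ form a fixed sequence that does not depend on the coins.

Call a window *weak* if $\sum_iw'_i\zeta_i\le2\eta$. In phase $k$ these sums are at least $-1$, and their mean is at most $\eta$. So a fraction of at least $\eta/(1+2\eta)\ge\eta/2$ of the windows is weak.

Call a window *unlucky* if $\sum_iw_i\xi_i\le-50\eta$. At the end of a weak and unlucky window, (1) gives
$$A^{\gamma'}_n\le\eta+2\eta-50\eta=-47\eta .$$

*Claim* (proof in Appendix B). A window with $M$ rounds is unlucky with probability at least $\frac1{16}\exp(-(400\eta)^2M)$.

Take a large $n$ with $q_n\log\tau_n>c_0$, and let it lie in phase $k+1$. Then $\tau_n\le t_0+(L+1)2^{k+2}\le e^k$. So $q_t\ge c_0/k$ throughout phase $k$. Each window of that phase has $M\le(L+1)k/(2\eta c_0)$ rounds, and (2) gives $(400\eta)^2M\le k/2$.

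Different windows use independent coins. Hence phase $k$ has no weak and unlucky window with probability at most
$$\exp\big(-\eta2^{k-1}e^{-k/2}/16\big).$$
This bound holds for infinitely many $k$ and tends to $0$. So almost surely infinitely many windows are weak and unlucky. ∎

Replacing each reward $r$ by $(r+30\eta)/2$ in Lemmas 3 and 4 gives the lower bound.

**Theorem 5.** *Let $\gamma'$ be slower than $\gamma$, and suppose that $(*)$ fails. Then there is an acyclic, binary branching MDP with two reward values in which some strategy achieves $\mathit{MP}^\gamma\ge0$ almost surely, while every mixed Markov strategy has $\mathit{MP}^{\gamma'}<0$ almost surely.*

## 4 How much concentration survives without memory?

We now try to keep the total reward near $0$ with a Markov strategy, given that some strategy can do so. Two examples show what to expect.

**Example 6.**

1. Use the rounds of Section 3 with segments of $B$ steps and no budget, for a total of $T$ steps, where $2B$ divides $T$. Cancelling each coin keeps the total reward in $[-B,B]$. Under a deterministic Markov strategy, the final total is a constant plus $B$ times a sum of $T/(2B)$ fair signs. So every mixed Markov strategy has expected absolute total $\Omega(\sqrt{BT})$.

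2. Take a cycle of $2B$ states with actions left and right, where $8$ divides $B$. The reward is $1$ on one half of the cycle and $-1$ on the other. Start uniformly, choose a direction by one fair coin, and keep it. The total stays in $[-B,B]$. The Derman–Strauch strategy is the simple random walk. By Kolmogorov's inequality, with probability at least $1/4$ it stays in one half for $T=B^2/32$ steps and collects a total of $\pm T$.

In the second example the Derman–Strauch strategy forgets its starting point too slowly. The next lemma says that this can always be repaired. If every mixed Markov strategy with given marginals nearly preserves a function of the starting state, then so does every strategy with those marginals.

Fix a law $P$, and let $\mu_t$ be the distribution of $s_t$ under $P$. Functions of $s_t$ are considered on the support of $\mu_t$, and $\|\cdot\|$ is the norm of $L^2(\mu_t)$. Let $\mathcal P[m,n)$ be the set of laws on $[m,n)$ with the marginals of $P$. Let $\mathcal Q[m,n)\subseteq\mathcal P[m,n)$ consist of those induced by mixed Markov strategies. It is convex, and non-empty by (M1).

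For a bounded function $f\ge0$ of $s_m$ and $Q\in\mathcal Q[m,n)$, put
$$g_Q=\mathbb E_Q[f(s_m)\mid s_n],\qquad V_f(Q)=\mathbb E_Q\operatorname{Var}_Q(f(s_m)\mid s_n)=\|f\|^2-\|g_Q\|^2 .$$
Since $\mu_n$ does not depend on $Q$, the map $Q\mapsto g_Q$ is affine. Thus $V_f$ is concave and non-negative.

**Lemma 7.** *Let $H=\sup\{V_f(Q)\mid Q\in\mathcal Q[m,n)\}$. For each $t\in(m,n]$ there is a bounded function $g_t$ such that, for all $R\in\mathcal P[m,t)$ and all integers $J\ge0$,*
$$\mathbb E_R\big|f(s_m)^2-g_t(s_t)^2\big|\le4\cdot2^{-J}\|f\|^2+24(J+1)\|f\|\sqrt H .$$

*Proof.* By (M2), a law in $\mathcal Q[m,t)$ extends to a law in $\mathcal Q[m,n)$ under which $s_m$ and $s_n$ are independent given $s_t$. By Jensen's inequality, the extension does not decrease $V_f$. So the supremum for $[m,t)$ is at most $H$, and it suffices to treat $t=n$.

*Step 1: one function works for all Markov laws.* Let $g$ be the point of least norm in the closure of the convex set $\{g_Q\mid Q\in\mathcal Q[m,n)\}$. Then $g$ is bounded and non-negative, $H=\|f\|^2-\|g\|^2$, and $\langle g_Q,g\rangle\ge\|g\|^2$ for all $Q$. Hence
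$$\mathbb E_Q(f(s_m)-g(s_n))^2=\|f\|^2-2\langle g_Q,g\rangle+\|g\|^2\le H .$$
Write $F=f(s_m)^2$, $G=g(s_n)^2$ and $\Delta=2\|f\|\sqrt H$. By Cauchy–Schwarz,
$$\mathbb E_Q|F-G|\le\Delta\qquad\text{for all }Q\in\mathcal Q[m,n). \tag{4}$$

*Step 2: tests for arbitrary laws.* Let $R\in\mathcal P[m,n)$. Let $h$ be $1$-Lipschitz on $[0,\infty)$, and let $\kappa=\kappa(s_m)\in[-1,1]$. We claim that $W=h(F)-h(G)$ satisfies
$$|\mathbb E_R[\kappa W]|\le3\Delta . \tag{5}$$

Pick $Q_0\in\mathcal Q[m,n)$ and define two laws, both starting from $\mu_m$:
$$R_\pm=\frac{1\pm\kappa}2\,R+\frac{1\mp\kappa}2\,Q_0 .$$
Let $Q_\pm$ be the laws of their Derman–Strauch strategies. These need not have the marginals of $P$. Their average does, because $R_++R_-=R+Q_0$. So $\frac12(Q_++Q_-)\in\mathcal Q[m,n)$.

Now $W$ is a function of $s_m$ minus a function of $s_n$, so its expectation depends only on marginals. Therefore
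$$\mathbb E_R[\kappa W]-\mathbb E_{Q_0}[\kappa W]=\mathbb E_{R_+}W-\mathbb E_{R_-}W=\mathbb E_{Q_+}W-\mathbb E_{Q_-}W .$$
We have $|W|\le|F-G|$. By (4) for $\frac12(Q_++Q_-)$, the right side is at most $2\Delta$ in absolute value. By (4) for $Q_0$, we have $|\mathbb E_{Q_0}[\kappa W]|\le\Delta$. This proves (5).

*Step 3: from tests to distance.* Since $\mathbb E_RG\le\mathbb E_RF$ and $G\ge0$,
$$\mathbb E_R|F-G|\le2\,\mathbb E_R(F-G)_+\le4\,\mathbb E_R\operatorname{len}\big([F/2,F)\cap[G,\infty)\big), \tag{6}$$
where $\operatorname{len}$ denotes length.

For $y\in[2^k,2^{k+1})$ with $k\in\mathbb Z$, put $y_{-1}=2^{k-1}$, and put $y_j=2^{k-j}\lfloor2^{j-k}y\rfloor$ for $j\ge0$. Let $I_j(y)=[y_{j-1},y_j)$, and let $I_j(0)=\emptyset$. These intervals have two properties.

- $I_0(y),\dots,I_J(y)$ lie in $[0,y)$ and cover $[y/2,y)$ up to a set of length at most $2^{-J}y$.
- For fixed $j$, any two intervals $I_j(y)$ and $I_j(y')$ are equal or disjoint.

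Fix $j$, and give the countably many non-empty intervals $I$ of the form $I_j(y)$ independent fair signs $\epsilon_I$. Put
$$h(y)=\sum_I\epsilon_I\operatorname{len}(I\cap[0,y)),\qquad\kappa=\epsilon_{I_j(F)},$$
with $\kappa=0$ if $I_j(F)$ is empty. For every choice of signs, $h$ is $1$-Lipschitz and $\kappa$ is a function of $s_m$.

The average of $\kappa\,(h(F)-h(G))$ over the signs is $\operatorname{len}(I_j(F)\cap[G,\infty))$. By (5), its $R$-expectation is at most $3\Delta$. Summing over $j\le J$ in (6) gives
$$\mathbb E_R|F-G|\le4\big(2^{-J}\|f\|^2+3(J+1)\Delta\big).\qquad∎$$

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $P$ be a law on $[0,T)$ in a countable MDP. Let $x_t$ be $\mathbb R^d$-valued functions of transitions, and put $Y_k=\sum_{t<k}x_t(e_t)$. Suppose that $B>0$ and $N\ge1$ satisfy*
$$\sum_{t<T}\sup|x_t|\le NB\qquad\text{and}\qquad P\Big(\max_{k\le T}|Y_k|\le B\Big)=1 .$$
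*Then for each $\theta\in(0,\frac1{10}]$ there is a mixed Markov strategy whose law $Q$ has the same marginals as $P$ and satisfies, for all $z>0$,*
$$Q\Big(\max_{k\le T}|Y_k|\ge zB\Big)\le6dN\exp\big(-\theta z+CdN\theta^2\log^2(1/\theta)\big).$$

If $|x_t|\le1$ and $N=T/B\ge2$, then taking $\theta=1/(10\sqrt N)$ and integrating over $z$ gives
$$\mathbb E_Q\max_k|Y_k|=O\big(d\sqrt{BT}\log^2(T/B)\big).$$

*Proof.* Scale so that $B=1$. Set $x_t=0$ on transitions that have probability $0$ at step $t$. Then $\sup|x_t|\le2$. Cut $[0,T)$ greedily into *blocks* on which $\sum_t\sup|x_t|\le3$, such that this sum is at least $1$ except possibly on the last block. There are at most $2N$ blocks.

We build $Q$ block by block, using (M2). We must control $2d$ scalar sums, namely the coordinates of $Y$ and of $-Y$. Fix one of them and, for now, denote it by $Y$ and its increments by $x_t$. Put
$$y_k(s)=\mathbb E_P[Y_k\mid s_k=s],\qquad Z_k=Y_k-y_k(s_k).$$
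Then $|y_k|\le1$. Under $P$ we have $|Z_k|\le2$ and $\mathbb E_P[Z_k\mid s_k]=0$.

Let $[m,n)$ be a block, and suppose that $Q$ has been built on $[0,m)$. Define
$$f(s)=\mathbb E_Q[e^{\theta Z_m}\mid s_m=s],\qquad F=f(s_m)^2,$$
$$X=Z_n-Z_m=\sum_{t=m}^{n-1}x_t(e_t)-y_n(s_n)+y_m(s_m).$$
Note that $|X|\le5$. If we continue with $Q'\in\mathcal Q[m,n)$, then by (M2) the corresponding function at time $n$ is
$$f'=\mathbb E_{Q'}[f(s_m)e^{\theta X}\mid s_n].$$
We will choose $Q'$ so that $\|f'\|$ is barely larger than $\|f\|$.

*Drift against loss of norm.* We have
$$\|f'\|^2=\mathbb E_{Q'}[Fe^{2\theta X}]-\mathbb E_{Q'}\operatorname{Var}_{Q'}(f(s_m)e^{\theta X}\mid s_n).$$
Since $|2\theta X|\le1$, we have $e^{2\theta X}\le1+2\theta X+100\theta^2$ and $|e^{\theta X}-1|\le10\theta$. By $(a+b)^2\ge a^2/2-b^2$, the variance term is at least $\frac12V_f(Q')-100\theta^2\|f\|^2$. Hence
$$\|f'\|^2\le(1+200\theta^2)\|f\|^2+2\theta\,\mathbb E_{Q'}[FX]-\tfrac12V_f(Q'). \tag{7}$$

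*Bounding the drift.* Apply Lemma 7 with $J=\lceil\log_2(1/\theta)\rceil$, and write $G_t=g_t(s_t)^2$. Under both $P$ and $Q'$, and for all $t\in(m,n]$,
$$\mathbb E|F-G_t|\le D:=4\theta\|f\|^2+24(J+1)\|f\|\sqrt H .$$

The product $G_{t+1}x_t(e_t)$ is a function of $e_t$, so it has the same expectation under $P$ and $Q'$. Therefore
$$\big|\mathbb E_{Q'}[Fx_t]-\mathbb E_P[Fx_t]\big|\le2D\sup|x_t| .$$
In the same way, the two expectations of $Fy_n(s_n)$ differ by at most $2D$. The two expectations of $Fy_m(s_m)$ are equal. So $\mathbb E_{Q'}[FX]\le\mathbb E_P[FX]+8D$.

Moreover $\mathbb E_P[FZ_m]=0$ and $\mathbb E_P[G_nZ_n]=0$. Thus $\mathbb E_P[FX]=\mathbb E_P[(F-G_n)Z_n]\le2D$. We obtain
$$\mathbb E_{Q'}[FX]\le10D\qquad\text{for every }Q'\in\mathcal Q[m,n). \tag{8}$$

*Choosing $Q'$.* Each of the $2d$ sums has its own $f$ and $H$. For each, pick a law in $\mathcal Q[m,n)$ with $V_f\ge H/2$. Let $Q'$ be the uniform mixture of these $2d$ laws. By concavity and non-negativity, $V_f(Q')\ge H/(4d)$ for all of the sums at once. Now (7) and (8) give
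$$\|f'\|^2\le(1+280\theta^2)\|f\|^2+480(J+1)\theta\|f\|\sqrt H-\frac H{8d}.$$
Whatever $H$ is, the last two terms sum to at most $2d\,(480(J+1)\theta)^2\|f\|^2$. Since $J+1\le3\log(1/\theta)$, there is an absolute constant $C$ with
$$\|f'\|^2\le\exp\big(Cd\theta^2\log^2(1/\theta)\big)\|f\|^2 .$$

*Conclusion.* Initially $f=1$. So at the start $m$ of every block,
$$\mathbb E_Qe^{\theta Z_m}\le\|f\|\le\exp\big(CdN\theta^2\log^2(1/\theta)\big).$$
For $m\le k\le n$ we have $Y_k\le Y_m+3\le Z_m+4$. Apply Markov's inequality, and sum over at most $2N$ blocks and the $2d$ scalar sums. The bound follows because $4e^{4\theta}\le6$. ∎

## 5 Upper bounds

### 5.1 Slower averages

Theorem 8 preserves marginals exactly. It can therefore be applied to infinitely many epochs in turn, without any error building up in the distribution of states. We apply it to the difference between the reward and an announced average $c_t$.

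**Lemma 9.** *Let $\gamma'$ be a gain, and let $c_t\in[-1,1]^d$ be a function of the partial run up to $s_t$. Suppose that $\operatorname{osc}^{\gamma'}_k(r-c)\le b_k$ on every run, for constants $b_k\in(0,4]$ with $b_k\log k\to0$. Then for every strategy $\sigma$, $\lambda\in\mathbb R^d$ and $\varepsilon>0$ there is a deterministic Markov strategy $\pi$ with*
$$\mathbb P_\pi(\mathit{MP}^{\gamma'}\ge\lambda)\ge\mathbb P_\sigma(\liminf_tc_t\ge\lambda)-\varepsilon .$$

*Proof.* By Egorov's theorem there are numbers $\delta_t\to0$ with
$$p^*:=\mathbb P_\sigma(\forall t.\ c_t\ge\lambda-\delta_t)\ge\mathbb P_\sigma(\liminf_tc_t\ge\lambda)-\varepsilon ,$$
where $\delta_t$ is subtracted from each coordinate.

*Announcements.* The functions $c_t$ take their values in a countable set $K$. We define a countable MDP $\widehat{\mathcal M}$ on $S\cup\{\bot\}$, where $\bot$ is a sink. At $s\in S$ there is an action *stop*, which leads to $\bot$. There is also an action $(a,c)$ for each original action $a$ and each label $c\in K$, and it moves like $a$. On a transition $(s,(a,c),s')$ put $x=r(s,a,s')-c$. On all other transitions put $x=0$.

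Let $\widehat\sigma$ simulate $\sigma$ and attach the label $c_t$ to its action, except that it stops as soon as $c_t\ge\lambda-\delta_t$ fails. It has three properties.

- (a) Almost surely, any label used at step $t$ is at least $\lambda-\delta_t$.
- (b) The probability of never stopping is $\lim_n\mathbb P(s_n\ne\bot)=p^*$.
- (c) Almost surely, $\operatorname{osc}^{\gamma'}_k(x)\le b_k$ for all $k$.

Properties (a) and (b) depend only on the marginals.

*Removing the memory.* On the $k$-th $\gamma'$-epoch, apply Theorem 8 to the law of $\widehat\sigma$ and the functions $\gamma'_tx$, with $B=b_k$ and $N=N_k=4/b_k$. Put $\psi(\theta)=Cd\theta\log^2(1/\theta)$ and $z=2\psi(\theta)N_k$. We obtain a mixed Markov strategy on this epoch, with the marginals of $\widehat\sigma$, under which
$$\mathbb P\big(\operatorname{osc}^{\gamma'}_k(x)\ge8\psi(\theta)\big)\le6dN_k\exp(-\theta\psi(\theta)N_k).$$
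Since $N_k/\log k\to\infty$, for each fixed $\theta$ the right side is eventually at most $k^{-2}$. So we can choose $\theta_k\to0$ slowly enough that this remains true, for all large $k$, with $\theta=\theta_k$.

By (M2), these strategies combine into a mixed Markov strategy $\widehat\pi$ with the marginals of $\widehat\sigma$. In particular, $\widehat\pi$ satisfies (a) and (b). Since $\psi(\theta_k)\to0$, the Borel–Cantelli lemma and Lemma 1(1) show that $A^{\gamma'}_n(x)\to0$ almost surely.

On a run that never stops, $A^{\gamma'}_n(r)$ equals $A^{\gamma'}_n(x)$ plus the $\gamma'$-average of the labels. By (a), the latter has $\liminf$ at least $\lambda$. So with probability $p^*$, the strategy $\widehat\pi$ never stops and achieves $\mathit{MP}^{\gamma'}\ge\lambda$.

Finally, erase the labels and replace *stop* by any available action. This gives a mixed Markov strategy in $\mathcal M$ that succeeds with probability at least $p^*$. Now apply (M3). ∎

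**Theorem 10.** *Let $\gamma'$ be slower than $\gamma$. The following are equivalent.*

1. *Condition $(*)$ holds.*
2. *In every countable MDP with rewards in $[-1,1]^d$ (for any finite $d$), for every strategy $\sigma$, $\lambda\in\mathbb R^d$ and $\varepsilon>0$, there is a deterministic Markov strategy $\pi$ with*
$$\mathbb P_\pi(\mathit{MP}^{\gamma'}\ge\lambda)\ge\mathbb P_\sigma(\mathit{MP}^\gamma\ge\lambda)-\varepsilon .$$

*Proof.* If $(*)$ fails, then statement 2 fails by Theorem 5.

Suppose that $(*)$ holds, and take $c_t=A^\gamma_t(r)$. Let $m_k$ be the first step of the $k$-th $\gamma'$-epoch. By Lemma 1(2), we may use $b_k=2\gamma'_{m_k}/\gamma_{m_k}$ for large $k$. For the other $k$ we use the trivial bound $b_k=4$. Since $\sum_{t<m_k}\gamma'_t\ge k-1$, condition $(*)$ gives $b_k\log k\to0$. Now apply Lemma 9. ∎

In the third and fourth rows of Table 1, the ratio of the gains is $1/\ell_n$, and
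$$(\log n)/\ell_n\le\sum_{t<n}\gamma'_t\le1+\log n .$$
Since $(*)$ forces $\ell_n\to\infty$, it is equivalent to $\ell_n/\log\log n\to\infty$. The logarithmic average is the case $\ell_n=h_{n+1}$ of the third row.

### 5.2 Averages that need only a step counter

Theorem 10 changes the payoff slightly. The left limits $\mathit{MP}^{\beta-}$ absorb this change.

**Lemma 11.** *Let $\beta>-1$ and $\lambda\in\mathbb R^d$. In every countable MDP with rewards in $[-1,1]^d$, the objective $\mathit{MP}^{\beta-}\ge\lambda$ has $\varepsilon$-optimal deterministic Markov strategies for all $\varepsilon>0$.*

*Proof.* Fix a strategy $\sigma$ and exponents $-1<\beta_1<\beta_2<\cdots$ with limit $\beta$. Write $\gamma^{(i)}=\gamma^{\beta_i}$, and let $A^{(i)}_n$ be the corresponding average of the rewards. For large $n$ we have $\gamma^\beta_n<1$, and then for all $i$
$$\gamma^{(i)}_n/\gamma^{(i+1)}_n=(\log(n+3))^{\beta_i-\beta_{i+1}}.$$
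Choose $16\le n_1<n_2<\cdots$ in this range, such that:

- $\gamma^{(i)}_n/\gamma^{(i+1)}_n\le(\log\log n)^{-2}$ for all $n\ge n_i$;
- the interval $[n_i,n_{i+1})$ has $\gamma^{(i)}$-mass greater than $2$;
- under $\sigma$, the probability that $\mathit{MP}^{\beta-}\ge\lambda$ holds but $A^{(i+1)}_n\ge\lambda-1/i$ fails for some $n\ge n_i$ is at most $\varepsilon2^{-i}$.

The last requirement can be met because $\mathit{MP}^{\beta_{i+1}}\ge\mathit{MP}^{\beta-}$.

For $n\in[n_i,n_{i+1})$ put $\gamma'_n=\gamma^{(i)}_n$ and $c_n=A^{(i+1)}_n$. For $n<n_1$ use $i=1$. Then $\gamma'$ is a gain, and
$$\mathbb P_\sigma(\liminf_nc_n\ge\lambda)\ge\mathbb P_\sigma(\mathit{MP}^{\beta-}\ge\lambda)-\varepsilon .$$

A $\gamma'$-epoch that starts at $m_k\ge n_1$ meets at most two of the intervals $[n_i,n_{i+1})$. By Lemma 1(2),
$$\operatorname{osc}^{\gamma'}_k(r-c)\le b_k:=4(\log\log m_k)^{-2}.$$
For earlier epochs take $b_k=4$. Also $k-1\le\sum_{n<m_k}\gamma^\beta_n=O((\log m_k)^{\beta+1})$, so $b_k\log k\to0$. Lemma 9 yields a deterministic Markov strategy $\pi$ with
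$$\mathbb P_\pi(\mathit{MP}^{\gamma'}\ge\lambda)\ge\mathbb P_\sigma(\mathit{MP}^{\beta-}\ge\lambda)-2\varepsilon .$$

For $-1<\alpha<\beta$, the ratio $\gamma^\alpha_n/\gamma'_n$ equals $(\log(n+3))^{\alpha-\beta_i}$ on $[n_i,n_{i+1})$. It eventually decreases to $0$. Lemma 1(3) gives $\mathit{MP}^{\gamma'}\le\mathit{MP}^\alpha$, and hence $\mathit{MP}^{\gamma'}\le\mathit{MP}^{\beta-}$. As $\sigma$ and $\varepsilon$ were arbitrary, the lemma follows. ∎

**Theorem 12.** *Let $\beta>-1$ and let $u$ be a monotone utility. In every countable MDP with rewards in $[-1,1]^d$, the payoff $u(\mathit{MP}^{\beta-})$ has $\varepsilon$-optimal deterministic Markov strategies for all $\varepsilon>0$. If $u$ is $\{0,1\}$-valued and an optimal strategy exists, then an optimal deterministic Markov strategy exists.*

*Proof.* First we reduce to finitely many thresholds. Keeping only finitely many pairs $(u_i,\lambda_i)$ can only lower the payoff. By monotone convergence, it costs a given near-optimal strategy arbitrarily little. Add the threshold $(-1,\dots,-1)$ with weight $0$, and perturb the weights slightly within $[0,1]$ so that they are distinct.

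It thus suffices to treat
$$\Phi=\max_iu_i\mathbf 1_{W_i},\qquad W_i=\{\mathit{MP}^{\beta-}\ge\lambda_i\},$$
where the finitely many $W_i$ cover all runs and the $u_i$ are at least $2\eta$ apart, for some $\eta>0$. By Lemma 1(4), the $W_i$ are tail.

*Gluing the strategies.* We work in $S(\mathcal M)$ and write $z$ for its states. Let $\delta>0$. By Lemma 11 and Theorem 2, there is an MD strategy $\pi_i$ that is $\delta$-optimal for $W_i$ from all states. Let $p_i(z)$ be its probability of $W_i$ from $z$, and let $v(z)$ be the value of $\Phi$. Put
$$\Gamma_i=(v-u_ip_i)+(1-p_i).$$

Both summands are non-negative. Under $\pi_i$, the process $p_i(z_n)$ is a martingale, while $v(z_n)$ is a supermartingale under every strategy. So $\Gamma_i(z_n)$ is a non-negative supermartingale under $\pi_i$.

On $U_i=\{\Gamma_i<\eta\}$ we have $|v-u_i|<\eta$, so the sets $U_i$ are disjoint. Let $\pi^*$ be an MD strategy that agrees with $\pi_i$ on $U_i$ for each $i$. From $z$, the strategy $\pi_i$ ever visits the complement of $U_i$ with probability at most $\Gamma_i(z)/\eta$. Hence $\pi^*$ attains from $z$ at least
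$$v(z)-(1+1/\eta)\min_i\Gamma_i(z). \tag{9}$$

*Reaching the sets $U_i$.* Let $\sigma$ be $\delta$-optimal for $\Phi$. Under $\sigma$, the process $v(z_n)$ converges almost surely to some $v_\infty$. A value dominates the conditional expectation of its payoff. By Lévy's zero-one law, therefore, $v_\infty\ge\Phi$ almost surely, and the value of $W_i$ at $z_n$ tends to $1$ almost surely on $W_i$. Also $\mathbb E_\sigma[v_\infty-\Phi]\le\delta$.

For the index $i$ with $\Phi=u_i$, this gives
$$\limsup_n\Gamma_i(z_n)\le v_\infty-\Phi+2\delta .$$
The $\Gamma_i$ are bounded, so by Fatou's lemma there is $T$ with $\mathbb E_\sigma\min_i\Gamma_i(z_T)\le4\delta$.

Play the Derman–Strauch strategy of $\sigma$ for $T$ steps, and then play $\pi^*$. By (9) and $\mathbb E_\sigma v(z_T)\ge\mathbb E_\sigma\Phi$, this strategy is $(\delta+4\delta(1+1/\eta))$-optimal. As $\delta$ is arbitrary, (M3) proves the first assertion.

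If $u$ is $\{0,1\}$-valued, then the objective is a tail event. The second assertion follows from the first and Theorem 2, applied to $S(\mathcal M)$. ∎

In particular, if $\mathit{MP}\ge0$ can be achieved almost surely, then a deterministic Markov strategy achieves $\mathit{MP}^{0-}\ge0$ almost surely.

**Corollary 13.** *Fix a countable MDP with rewards in $[-1,1]^d$, an initial state and a monotone utility $u$. For all but countably many $\beta>-1$, the payoff $u(\mathit{MP}^\beta)$ has $\varepsilon$-optimal deterministic Markov strategies for all $\varepsilon>0$. Conversely, every countable subset of $(-1,\infty)$ is contained in the exceptional set of some MDP with the objectives $\mathit{MP}^\beta\ge0$.*

*Proof.* Let $\operatorname{val}(\beta)$ be the value of $u(\mathit{MP}^\beta)$. For $\alpha>\beta$ we have $\mathit{MP}^\alpha\le\mathit{MP}^{\alpha-}\le\mathit{MP}^\beta$. By Theorem 12, the supremum over deterministic Markov strategies at $\beta$ is at least $\sup_{\alpha>\beta}\operatorname{val}(\alpha)$. The function $\operatorname{val}$ is non-increasing, so this equals $\operatorname{val}(\beta)$ outside its countably many jumps.

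For the converse, take the MDP of Theorem 5 with $\gamma=\gamma'=\gamma^\beta$ for each $\beta$ in the given set. Their first steps are forced. Merge these into one random step that selects the component for $\beta$ with some probability $p_\beta>0$. Every Markov strategy then falls short of the value of $\mathit{MP}^\beta\ge0$ by at least $p_\beta$. ∎

## 6 Conclusion and Outlook

For bounded rewards, condition $(*)$ describes exactly when slower averaging makes up for the loss of all memory beyond a step counter. The need for a reward counter found in [13] is thus specific to the time scale of the average. It disappears for $\mathit{MP}^{0-}$, and in each fixed MDP it arises at no more than countably many exponents $\beta$.

Three questions remain open. The first is whether the logarithmic gap between Theorem 8 and Example 6 can be closed. The second concerns unbounded rewards, which our upper bounds do not cover. The third is algorithmic: the proof of Theorem 8 nearly maximizes $V_f$ over mixed Markov strategies, and we do not know how efficiently suitable mixtures can be computed in finite MDPs.

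## Appendix A: Deferred proof from Section 2

*Proof of Lemma 1.*

1. Let $E_k=[m,m')$ and $m\le n\le m'$. The factors $\Pi_{t+1,n}$ in (1) lie in $[0,1]$ and are non-decreasing in $t$. Summation by parts gives
$$|A^\gamma_n(x)|\le\Pi_{m,n}|A^\gamma_m(x)|+2\operatorname{osc}^\gamma_k(x).$$
Let $\omega=\limsup_k\operatorname{osc}^\gamma_k(x)$. Since $\Pi_{m,m'}\le1/e$, the $\limsup$ along the starts of epochs is at most $2\omega/(1-1/e)\le4\omega$. So the full $\limsup$ is at most $6\omega$.

2. We have $\gamma'_t(r_t-A^\gamma_t)=q_t(A^\gamma_{t+1}-A^\gamma_t)$. The partial sums of the differences $A^\gamma_{t+1}-A^\gamma_t$ have norm at most $2$. Summation by parts gives the bound.

3. Put $c_t=A^\gamma_t(r)$. By parts 1 and 2, $A^{\gamma'}_n(r)-A^{\gamma'}_n(c)\to0$. By (1), the $\liminf$ of $A^{\gamma'}_n(c)$ lies between $\liminf_tc_t$ and $\limsup_tc_t$.

4. Let $\widetilde r_n=r_{n+1}$ and $D_n=A^\gamma_{n+1}(r)-A^\gamma_n(\widetilde r)$. Then
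$$D_{n+1}=(1-\gamma_n)D_n+\gamma_n\Big(\frac{\gamma_{n+1}}{\gamma_n}-1\Big)\big(r_{n+1}-A^\gamma_{n+1}(r)\big).$$
So $D_n$ is $\Pi_{0,n}D_0$ plus the $\gamma$-average of a null sequence, and it tends to $0$. ∎

## Appendix B: Deferred proof from Section 3

*Proof of the claim in Lemma 4.* Let $b=400\eta<1$. Define a second measure $\widetilde{\mathbb P}$ under which each of the $M$ coins is independently *forced* to $-1$ with probability $b$, and is fair otherwise. Let $W$ be the sum of $w_i$ over the forced coins. By (3) and $w_i\le2\eta$,
$$\widetilde{\mathbb E}W\ge100\eta,\qquad\operatorname{Var}W\le b\sum_iw_i^2\le2\eta\,\widetilde{\mathbb E}W .$$
Chebyshev's inequality gives $\widetilde{\mathbb P}(W<50\eta)\le8\eta/\widetilde{\mathbb E}W\le0.08$. Given the set of forced coins, the weighted sum of the other coins is symmetric. So $\widetilde{\mathbb P}(\text{unlucky})\ge1/4$.

The density of the coins under $\widetilde{\mathbb P}$, relative to fair coins, is $\prod_i(1-b\xi_i)$. Its second moment is $(1+b^2)^M$. By Cauchy–Schwarz,
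$$\tfrac1{16}\le\widetilde{\mathbb P}(\text{unlucky})^2\le e^{b^2M}\,\mathbb P(\text{unlucky}).\qquad∎$$
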